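# The Strength Of Facets For Matroidal–Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the facets of a Matroidal–Knapsack polyhedron can add to the Matroid and Knapsack cuts. The objective is the *loss*, the total non-negative profit of the discarded elements. The strength of an inequality is the factor by which it raises the bound on its loss.

The cuts of Aráoz and Maffioli have strength at most 4/3 before lifting. We give a facet of strength 24/17 and prove that every valid inequality has strength below 1.697. For coefficients 0 and 1 the maximum is exactly 18/13.

We also find the limit of their method. If all cuts derived from the Knapsack and at most ℓ Rank Inequalities are added, the worst integrality gap for the loss tends to 4/3 as ℓ grows. For every fixed ℓ it is at least 4/3, even with all liftings of their cuts.

## 1 Introduction

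In a *Matroidal–Knapsack problem* we keep a set of elements that is independent in a Matroid and fits in a Knapsack. Partition Matroids give the Multiple-choice Knapsack, and graphic Matroids give the Tree Knapsack.

Aráoz and Maffioli [1] obtain cuts and facets by combining one Rank Inequality with circuits of the Knapsack. They propose to lift them and use them together with the Matroid and Knapsack cuts.

Here we ask how much stronger other facets can be, and how far this method can reduce the integrality gap. We use the notion of strength of Goemans [5], applied to the discarded elements. All ratios below concern the loss, not the profit kept.

The Matroid and Knapsack cuts together give the Lagrangean decomposition bound of Guignard and Kim [6]. The only earlier estimate we know for its gap is the immediate factor 2. Closures from one or several rows of covering problems are studied by Bodur et al. [2]. The approximation schemes in [3] and [7] depend on the objective and do not bound these relaxations.

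We show that the worst gap of this bound lies between 24/17 and 1.697. Its exact value remains open. The facets in Section 4 are stronger than every cut that uses a single Rank Inequality.

We then prove that 4/3 is the exact limit of the worst gap for cuts using a bounded number of Rank Inequalities. If the elements of large profit are independent in the Matroid, this limit is approached with no new cuts.

## 2 Problem Statement And Definitions

Let $(E,\mathcal M)$ be a Matroid with rank function $r$. Let $\mathcal K=\{I\subseteq E \mid a(I)\le b\}$, with $a\ge0$ and $b>0$, and let $\mathcal L=\mathcal M\cap\mathcal K$. Rational data are understood to be scaled to integers. We write $x^I$ for the characteristic vector of $I$, and $P_{\mathcal M}$, $P_{\mathcal K}$, $P_{\mathcal L}$ for the three convex hulls.

An *ℓ-cut* is an inequality valid for all $I\in\mathcal K$ that satisfy some fixed list of at most $\ell$ *Rank Inequalities* $x(A)\le r(A)$. We denote by $R_\ell$ the set of points of $P_{\mathcal M}\cap P_{\mathcal K}$ satisfying all ℓ-cuts. Thus $R_0=P_{\mathcal M}\cap P_{\mathcal K}$.

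For $c\ge0$ define

$$\mathrm{opt}(c)=\min_{x\in P_{\mathcal L}}c(\mathbf 1-x),\qquad z_\ell(c)=\min_{x\in R_\ell}c(\mathbf 1-x).$$

Let $\Gamma_\ell$ be the supremum of $\mathrm{opt}(c)/z_\ell(c)$ over all problems and all $c\ge0$ with $\mathrm{opt}(c)>0$.

The *strength* of a valid inequality $cx\le c_0$, with $c\ge0$ and $c_0<c(E)$, is $(c(E)-c_0)/z_0(c)$. So $\Gamma_0$ is the supremum of all strengths.

We work with $y=\mathbf 1-x$ and call $c_j$ the *cost* of $j$. A set $Y$ is *spanning* if $E\setminus Y\in\mathcal M$, that is, if it spans the dual Matroid $N$. It is *heavy* if $a(Y)\ge D:=a(E)-b$. Then $\mathrm{opt}(c)$ is the least cost of a heavy spanning set.

Let $\Sigma(N)$ be the convex hull of the spanning sets of $N$. Raising coordinates, up to 1, keeps a point in $\Sigma(N)$. We have $x\in R_0$ exactly when $y\in\Sigma(N)$ and $y$ is an average of heavy sets. The union of a cheapest spanning set and a cheapest heavy set shows that $\Gamma_0\le2$.

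We use two standard facts (see [4], and Chapters 40 and 41 of [9]).

(a) Of two adjacent vertices of a Matroid polytope, each has at most one element outside the other.

(b) The intersection of two Matroid polytopes has integer vertices.

## 3 Cuts From One Rank Inequality

We first recall the cuts of [1].

**Assumption 3.1** The sets $P,Q,T$ are disjoint, with sizes $p,q,t$, and $k=r(P\cup T)$. We have $t\ge2$, $q\ge1$, $p<k<p+t$ and $r(P\cup Q\cup T)=k+q$. For every $j\in T$, the set $P\cup Q\cup\{j\}$ is a circuit of $\mathcal K$.

Under this assumption, Theorems 3.3 and 3.4 of [1] show that the following are 1-cuts:

$$x(T)+t\,x(P)+(t-1)x(Q)\le t(p+q)-q,\tag{1}$$

$$x(T\cup Q)+2x(P)\le k+p+q-1,\tag{2}$$

$$x(T)+\tfrac{t+1}2x(P\cup Q)\le\tfrac12\big(k+t(p+q)+q-1\big),\tag{3}$$

$$x(T)+\tfrac{t+2}2x(P)+\tfrac t2x(Q)\le\tfrac12\big(k+t(p+q)+p-2\big).\tag{4}$$

The last two apply when their coefficients and right-hand sides are integers. A *lifting* of one of these cuts is an inequality valid for $P_{\mathcal L}$ with the same right-hand side and the same coefficients on $P\cup Q\cup T$.

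**Theorem 3.2** Every 1-cut has strength at most 4/3. The bound is attained by an inequality (1).

**Proof:** Let $cx\le c_0$ be derived from $x(A)\le r(A)$. Put $Z=c(E)-c_0$ and $\nu=|A|-r(A)$. Every heavy set with at least $\nu$ elements in $A$ costs at least $Z$.

Minimize $cy$ over the averages of heavy sets with $y(A)\ge\nu$. The minimum is at most $z_0(c)$. If an optimal vertex is integer we are done. Otherwise it is

$$y=(1-\alpha)x^{Y_0}+\alpha x^{Y_1},$$

where $Y_0,Y_1$ are heavy and $n_i=|Y_i\cap A|$ satisfy $n_0<\nu<n_1$ and $\nu-n_0=\alpha(n_1-n_0)$.

The set $(Y_1\setminus Y_0)\cap A$ has at least $n_1-n_0$ elements, so its $\nu-n_0$ cheapest ones cost at most $\alpha c(Y_1)$. Adding them to $Y_0$ gives $c(Y_0)+\alpha c(Y_1)\ge Z$. Also $c(Y_1)\ge Z$. Hence

$$cy=(1-\alpha)\big(c(Y_0)+\alpha c(Y_1)\big)+\alpha^2c(Y_1)\ge(1-\alpha+\alpha^2)Z\ge\tfrac34Z.$$

For equality, let $T$ be two parallel edges of weight 1, let $Q$ be a bridge of weight 2, and take $P=\emptyset$ and $b=2$. Then (1) is $x(E)\le1$, so $Z=2$. The point $\frac12\mathbf 1\in R_0$ has loss 3/2. □

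## 4 Stronger Facets For $P_{\mathcal L}$

Two Matroid circuits of different lengths are enough to exceed 4/3.

**Polyhedron 4.1** Let $t\ge2$. Take the Tree Knapsack on a cycle $T_1$ with $t$ edges, a disjoint cycle $T_2$ with $t+1$ edges, and a bridge $q_0$ joining them. The weights are $t+1$ on $T_1$, $t$ on $T_2$, and $t(t+1)$ on $q_0$. Let $b=2t(t+1)$, so that $D=t(t+1)$. This is also a Multiple-choice Knapsack.

**Theorem 4.2** The inequality

$$x(T_1\cup T_2)+(t-1)x_{q_0}\le2t-1\tag{5}$$

is facet inducing for Polyhedron 4.1. Its strength is 18/13 when $t=2$ and 24/17 when $t=3$.

**Proof:** Let $c$ be the coefficient vector of (5). The inequality says that every heavy spanning set $Y$ costs at least $t+1$. Such a set meets both cycles, which settles the case $q_0\in Y$. If $q_0\notin Y$ and $|Y|\le t$, then $a(Y)\le(t-1)(t+1)+t<D$. So (5) is valid.

Equality holds for two kinds of sets: $q_0$ with one edge of each cycle, and any $t+1$ cycle edges meeting both cycles. Let $\pi y$ be constant on these sets. The first kind shows that $\pi$ is constant on each cycle. The second kind, with one or two edges in $T_1$, shows that the two constants agree. Comparing the two kinds, $\pi$ is a multiple of $c$. Since $P_{\mathcal L}$ has full dimension, (5) induces a facet.

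For $\mathbf 1-y\in R_0$ we have $ay\ge D$, $y(T_1)\ge1$ and $y(T_2)\ge1$. Hence

$$cy=\frac{t-1}{D}\,ay+\frac1t\,y(T_1)+\frac2{t+1}\,y(T_2)\ge t-1+\frac1t+\frac2{t+1}.$$

Average the heavy sets $T_1$, $T_2$, $\{q_0\}$ with multipliers $\frac1t$, $\frac1{t+1}$, $1-\frac1t-\frac1{t+1}$. This point is in $\Sigma(N)$ and gives equality. So $z_0(c)=13/6$ when $t=2$, and $z_0(c)=17/6$ when $t=3$. □

The next lemma is the rounding argument used by Ravi and Goemans [8] for trees. It holds for any Matroid $N$.

**Lemma 4.3** Let $y\in\Sigma(N)$, $w\ge0$ and $\tau\ge0$, with $c_j\le\tau$ whenever $w_j>0$. Then some spanning set $Y$ has $w(Y)\ge wy$ and $c(Y)\le cy+\tau$. The last inequality is strict if $\tau>0$.

**Proof:** Let $v$ be a vertex of least cost of $\{v\in\Sigma(N)\mid wv\ge wy\}$. If it is integer we are done. Otherwise $v=(1-\alpha)x^{Y_0}+\alpha x^{Y_1}$, with $0<\alpha<1$, for adjacent spanning sets with $w(Y_0)<wy<w(Y_1)$. By fact (a), $Y_1\setminus Y_0$ is one element $j$, and $w_j>0$. Hence $c(Y_1)\le cv+(1-\alpha)\tau$. □

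**Theorem 4.4** The largest strength of a valid inequality with coefficients 0 and 1 is 18/13.

**Proof:** Theorem 4.2 attains this value. For the upper bound, delete the elements of cost 0, which changes neither $\mathrm{opt}(c)$ nor $z_0(c)$. Let $m$ be the rank of $N$, so that $z_0(c)\ge m$.

If $m\le1$, then $\mathcal M$ has at most one circuit and Theorem 3.2 applies. If $\mathrm{opt}(c)\ge4$, then Lemma 4.3 gives $z_0(c)>\mathrm{opt}(c)-1\ge\frac34\mathrm{opt}(c)$. The only other case with a gap is $m=2$ and $\mathrm{opt}(c)=3$.

In this case let $j_1$ be a non-loop of $N$ of largest weight, with parallel class $U$. Let $j_2$ be a non-loop of largest weight outside $U$. The pair $\{j_1,j_2\}$ is spanning, so it is not heavy.

Put $u_j=1$ on the loops of $N$, $u_j=1/2$ on $U$, and $u_j=1/3$ elsewhere. A set with $u(Y)<1$ has no loop and at most two elements, at most one of them in $U$. Its weight is at most $a_{j_1}+a_{j_2}<D$. So heavy sets have $u(Y)\ge1$.

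A spanning set contains two non-loops that are not both in $U$, so it has $(\mathbf 1-u)(Y)\ge7/6$. Adding the two bounds gives $z_0(c)\ge13/6$. □

## 5 An Upper Bound For All Facets Of $P_{\mathcal L}$

Expensive elements make Lemma 4.3 weak, but they also improve on the argument that gave the factor 2. In this section we balance the two effects.

**Notation 5.1** Let $m$ be the least cost of a base of $N$. Let $d_j$ be the least $\lambda\ge0$ such that the elements of cost at most $\lambda$ span $j$ in $N$. Thus $0\le d\le c$.

**Lemma 5.2** (i) Let $y\in\Sigma(N)$ and $0\le y'\le y$. Some $v\in\Sigma(N)$ has $v\ge y'$ and $cv\le cy'+d(y-y')$. In particular $m\le dy$.

(ii) If $S$ is heavy, then $\mathrm{opt}(c)\le c(S)+m$, and $\mathrm{opt}(c)\le c(S)+m-d_j$ for every $j\in S$.

**Proof:** (i) Take a random spanning set with mean $y$, and mark each of its elements $j$ with probability $1-y'_j/y_j$. Treat each marked element $j$ once, by deleting it. If the set stops spanning, its closure is a hyperplane missing $j$. This hyperplane misses some element of cost at most $d_j$, which we add. The final set is spanning and contains the unmarked elements. Take its mean as $v$. The case $y'=0$ gives $m\le dy$.

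(ii) Let $B$ be a cheapest base. The set $S\cup B$ gives the first bound, and also the second when $j$ is a loop. Otherwise $j$ is spanned by the elements $i\in B$ for which $B-i+j$ is a base. One of them has $c_i\ge d_j$, and $S\cup(B-i)$ is heavy and spanning. □

**Theorem 5.3** With $e$ the base of natural logarithms,

$$\frac{24}{17}\le\Gamma_0\le1+\frac1{2e-4}<1.697 .$$

**Proof:** The lower bound is Theorem 4.2. For the upper bound, scale so that $\mathrm{opt}(c)=1$. Let $y$ attain $z=z_0(c)$, and put $g=1-z$ and $s=z-m$. By Lemma 5.2(i), $s\ge(c-d)y$.

Write $y=\int_0^1x^{S_u}\,du$, where $S_u$ is a heavy set, piecewise constant in $u$. Let $h(u)$ be the largest cost in $S_u$, or 0 if $S_u$ is empty. Order the sets so that $h$ is non-decreasing.

Put $\sigma(u)=c(S_u)-g-s$. Since $g+s=1-m$, Lemma 5.2(ii) gives

$$h(u)\le\sigma(u)+(c-d)(S_u).\tag{6}$$

Fix $0<\alpha\le1$ and define

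$$H(\alpha)=z-g-\int_\alpha^1h(u)\,du,\qquad y'=\int_0^\alpha x^{S_u}\,du,\qquad\rho=(c-d)(y-y').$$

Then $0\le\rho\le s$. From $\int_0^1\sigma=z-g-s$ and (6) we get $\int_0^\alpha\sigma\le H(\alpha)-(s-\rho)$. Therefore

$$\frac{cy'}\alpha=g+s+\frac1\alpha\int_0^\alpha\sigma\le g+\rho+\frac{H(\alpha)}\alpha.\tag{7}$$

Lemma 5.2(i) gives $v\in\Sigma(N)$ with $v\ge y'$ and $cv\le z-\rho$. The point $y'/\alpha$ is an average of heavy sets. The coordinatewise maximum of $v$ and $y'/\alpha$ lies in $\Sigma(N)$ and costs at most $z-\rho+(1-\alpha)cy'/\alpha$.

Apply Lemma 4.3 to this maximum, with $\tau=h(\alpha)$. Take $w=a$ on the support of $y'$ and $w=0$ elsewhere. The resulting spanning set is heavy, so by (7)

$$1\le z+(1-\alpha)\Big(g+\frac{H(\alpha)}\alpha\Big)+h(\alpha).$$

Except at finitely many points $H'=h$, so this reads $\alpha H'+(1-\alpha)H\ge g\alpha^2$. Equivalently,

$$\big(\alpha e^{-\alpha}H(\alpha)\big)'\ge g\,\alpha^2e^{-\alpha}.$$

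Integrating over $[0,1]$ gives $(z-g)/e\ge(2-5/e)g$, that is, $z\ge(2e-4)g$. The theorem follows from $1/z=1+g/z$. □

## 6 The Limit For Cuts From Several Rank Inequalities

We begin with an example on which no bounded number of Rank Inequalities helps.

**Polyhedron 6.1** Take the Tree Knapsack on a path made of $n$ pairs of parallel edges and one single edge $q_0$. This is also a Multiple-choice Knapsack. Both edges of pair $i$ have weight and cost $1/i$. With $\Lambda=\sum_{i\le n}1/i$ and $\Delta=\lfloor\sqrt\Lambda\rfloor$, put

$$b=2\Lambda,\qquad a_{q_0}=2\Lambda-\Delta,\qquad c_{q_0}=\Lambda.$$

We write $E'=E\setminus\{q_0\}$. Here $D=2\Lambda-\Delta$.

**Theorem 6.2** For every $\ell$ we have $\Gamma_\ell\ge4/3$. This remains true if all liftings of (1)–(4) are added to $R_\ell$.

**Proof:** Use Polyhedron 6.1 with $n$ so large that $\Delta\ge2^{\ell+1}$. A spanning set containing $q_0$ costs at least $2\Lambda$. A heavy set without $q_0$ costs at least $D$. So $\mathrm{opt}(c)\ge2\Lambda-\Delta$.

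The point $\bar x=\frac12\mathbf 1$ is in $P_{\mathcal M}$ and has loss $3\Lambda/2$. We show that it lies in $R_\ell$.

Consider $\ell$ Rank Inequalities. Each is implied by $x_{q_0}\le1$ and the Rank Inequality of a union of pairs, so we may assume that their sets are such unions. They divide the pairs into at most $2^\ell$ cells.

We build a set $I$ cell by cell. In a cell with $s$ pairs, take both edges of the last $\lfloor s/2\rfloor$ pairs. If $s$ is odd, also take one edge of the middle pair. These $s$ edges weigh at most $2/(s+1)$ each, so $a(I)<2^{\ell+1}\le\Delta$.

Hence $I\cup\{q_0\}$ and $E'\setminus I$ are in $\mathcal K$. Each has exactly $s$ edges in every cell with $s$ pairs, so both satisfy the given Rank Inequalities. Their average is $\bar x$. Thus $\bar x\in R_\ell$.

Now let $\pi x\le\pi_0$ be a lifting of one of (1)–(4). Every Knapsack circuit contains $q_0$ and more than $\Delta$ other edges. Since $t\ge2$, we get $q_0\in P\cup Q$ and $p+q>\Delta$. In each of (1)–(4), the coefficients on $P\cup Q$ are at most $2\pi_0/(p+q)$.

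Also $\pi(E')\le2\pi_0$, because $E'$ splits into two members of $\mathcal L$. So $\pi\bar x\le(1+1/\Delta)\pi_0$.

Therefore $\frac\Delta{\Delta+1}\bar x$ lies in $R_\ell$ and satisfies all the liftings. Its loss is $(3/2+o(1))\Lambda$ as $n$ grows. □

The matching upper bounds rest on the following lemma.

**Lemma 6.3** Let $S$ be a random subset of $E$ with mean $y$, and let $C\subseteq E$. For $0\le w\le a(C)$ put

$$F(w)=\min\Big\{\sum_{j\in C}c_jv_j\ \Big|\ y_j\le v_j\le1\ \ \forall j\in C,\ \ \sum_{j\in C}a_jv_j\ge w\Big\}.$$

If $Z\le c(S\setminus C)+F(a(S\cap C))$ for every outcome $S$, then $cy\ge\frac34Z$.

**Proof:** Put $\mu=\sum_{j\in C}c_jy_j$, $f=F-\mu$ and $W=a(S\cap C)$. We may assume $Z>\mu$. Let $w^*$ be the largest $w\le a(C)$ with $f(w)\le Z-\mu$, and put $W^*=\min(W,w^*)$.

The function $f$ is continuous and non-decreasing, so $f(W^*)=\min(f(W),Z-\mu)$. The hypothesis then gives $Z-\mu\le c(S\setminus C)+f(W^*)$. Taking expectations,

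$$Z\le cy+\mathbb E f(W^*).\tag{8}$$

For $\lambda>0$ define

$$C_\lambda=\{j\in C\mid c_j\le\lambda a_j\},\qquad V_\lambda=a\big(S\cap(C\setminus C_\lambda)\big),\qquad\theta_\lambda=a(C_\lambda)+\mathbb EV_\lambda.$$

The minimum defining $F(w)$ is found by buying extra weight in order of unit price $c_j/a_j$. The amount bought at a price above $\lambda$ is $(w-\theta_\lambda)^+$. Hence

$$f(w)=\int_0^\infty(w-\theta_\lambda)^+d\lambda .$$

An element with $a_j>0$ lies outside $C_\lambda$ exactly when $\lambda<c_j/a_j$. So $\int_0^\infty\mathbb EV_\lambda\,d\lambda\le\mu$.

Fix $\lambda$, and put $\alpha=\Pr(W>\theta_\lambda)$ and $\phi=\mathbb E(W^*-\theta_\lambda)^+$. Clearly $\phi\le\alpha(w^*-\theta_\lambda)^+$.

We also have $W-\theta_\lambda\le V_\lambda-\mathbb EV_\lambda$. Taking expectations on the event $W>\theta_\lambda$ gives $\phi\le(1-\alpha)\mathbb EV_\lambda$. Combine these two bounds with multipliers $1-\alpha$ and $\alpha$:

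$$\phi\le\alpha(1-\alpha)\big((w^*-\theta_\lambda)^++\mathbb EV_\lambda\big)\le\tfrac14\big((w^*-\theta_\lambda)^++\mathbb EV_\lambda\big).$$

Integrating over $\lambda$ gives $\mathbb Ef(W^*)\le\frac14(f(w^*)+\mu)\le Z/4$. Now use (8). □

**Theorem 6.4** Let $\delta>0$, and suppose that $\{j\mid c_j>\delta\,\mathrm{opt}(c)\}$ is independent in the Matroid. Then

$$z_0(c)\ge\tfrac34\big(1-2\sqrt\delta\big)\,\mathrm{opt}(c).$$

**Proof:** Scale so that $\mathrm{opt}(c)=1$. The elements of cost at most $\delta$ form a spanning set, so $d_j\le\delta$ for all $j$. Put $\tau=\sqrt\delta$ and $C=\{j\mid c_j\le\tau\}$. Let $y$ attain $z_0(c)$, and let $S$ be a random heavy set with mean $y$.

Apply Lemma 5.2(i) with $y'=y$ on $C$ and $y'=0$ elsewhere. Since $y(E\setminus C)\le1/\tau$, we get a point of $\Sigma(N)$ that dominates $y'$ and costs at most $cy'+\tau$.

Fix an outcome $S$ and put $W=a(S\cap C)$. Take the coordinatewise maximum of that point and a minimizer for $F(W)$. Its cost is at most $F(W)+\tau$. Apply Lemma 4.3 with $w=a$ on $C$ and $w=0$ elsewhere. It gives a spanning set $Y$ with $a(Y\cap C)\ge W$ and $c(Y)\le F(W)+2\tau$.

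The set $Y\cup(S\setminus C)$ is heavy and spanning. So Lemma 6.3 applies with $Z=1-2\tau$. □

The constant 3/4 is best possible. In Polyhedron 6.1 only $q_0$ costs more than 1, so $\delta$ can be taken arbitrarily small.

For general problems, a bounded number of Rank Inequalities can take care of the expensive elements. Fixing their number in each cost class and using Matroid intersection is an idea of Hassin and Levin [7].

**Theorem 6.5** $\displaystyle\lim_{\ell\to\infty}\Gamma_\ell=4/3$.

**Proof:** By Theorem 6.2 only the upper bound is needed. Let $1/\varepsilon$ be an integer larger than 4. We show that $z_\ell(c)\ge\frac34(1-4\varepsilon)\,\mathrm{opt}(c)$ once $\ell$ exceeds a function of $\varepsilon$ alone.

Scale so that $\mathrm{opt}(c)=1$, and let $y$ attain $z_\ell(c)$. For some $\tau\in\{\varepsilon,\varepsilon^2,\dots,\varepsilon^{1/\varepsilon}\}$, the elements with $\tau<c_j\le\tau/\varepsilon$ contribute at most $\varepsilon$ to $cy$. Put $C=\{j\mid c_j\le\tau\}$ and $G=E\setminus C$. Then

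$$\tau\,y(G)\le2\varepsilon.\tag{9}$$

The contraction $N'=N/C$ has rank $|G|-r(G)\le y(G)\le1/\tau$.

*The expensive elements.* Divide $G$ into classes by the value of $\lceil c_j/(\varepsilon\tau)\rceil$. The *type* of $X\subseteq G$ lists its number of elements in each class. A set with $c(X)\le1$ has at most $1/\tau$ elements, so these sets have at most $(1+1/(\varepsilon\tau))^{1/\tau}$ types. Any set of the same type as such an $X$ costs at most $c(X)+\varepsilon$.

Fix one of these types. Call a set $X$ of this type *bad* if no spanning set of $N'$ of the same type has weight at least $a(X)$. We claim that at most $1/\tau$ Rank Inequalities exclude all the bad sets.

No average of bad sets lies in $\Sigma(N')$. Otherwise, by fact (b) applied to the complements, it would also be an average of spanning sets of this type. One of those would weigh at least as much as some bad set, a contradiction.

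So there is a vector $\pi$ with $\pi(X)<\min\{\pi v\mid v\in\Sigma(N')\}$ for all bad $X$. We may replace $\pi$ by its positive part, because supersets of spanning sets are spanning. Put $A_\lambda=\{j\in G\mid\pi_j>\lambda\}$. By the greedy algorithm the minimum equals

$$\int_0^\infty\big(|A_\lambda|-r(A_\lambda)\big)d\lambda,$$

whereas $\pi(X)=\int_0^\infty|X\cap A_\lambda|\,d\lambda$. Hence every bad $X$ violates some inequality

$$|X\cap A_\lambda|\ge|A_\lambda|-r(A_\lambda).$$

This is the Rank Inequality of $A_\lambda$, written for the discarded set. Its right side takes at most $1/\tau$ positive values. For each value it is enough to keep the smallest $A_\lambda$. The claim follows.

Collect these inequalities over all the types. Their number is bounded by a function of $\varepsilon$, and we take $\ell$ at least that large. Then $y$ is the mean of a random heavy set $S$ that satisfies them all. Whenever $c(S\cap G)\le1$, there is a set $X'$ spanning $N'$ with

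$$a(X')\ge a(S\cap G),\qquad c(X')\le c(S\cap G)+\varepsilon.$$

*The cheap elements.* If $B$ spans $N$, then $B\cap C$ spans the restriction $N|C$ after adding at most $|B\cap G|$ elements of $C$. Average this over a decomposition of $y$ into spanning sets. By (9) we get a point of $\Sigma(N|C)$ that dominates $y$ on $C$, at extra cost at most $2\varepsilon$.

Put $W=a(S\cap C)$. Take the coordinatewise maximum of that point and a minimizer for $F(W)$, and apply Lemma 4.3 in $N|C$. We obtain $Y\subseteq C$ spanning $N|C$, with $a(Y)\ge W$ and $c(Y)\le F(W)+3\varepsilon$.

The set $X'\cup Y$ is heavy and spans $N$. Therefore

$$1-4\varepsilon\le c(S\cap G)+F(W).$$

This also holds trivially when $c(S\cap G)>1$. Lemma 6.3 completes the proof. □

## References

[1] J. Aráoz and F. Maffioli. "Facets for Matroidal–Knapsack and Knapsack Problems", manuscript (1996).

[2] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro and S. Pokutta. "Aggregation-Based Cutting-Planes for Packing and Covering Integer Programs", *Mathematical Programming*, Vol. 171 (2018) pp 331–359.

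[3] I. Doron-Arad, H. Shachnai and G. Shmerler. "Tight Approximation Results for Matroid Optimization with a Linear Constraint", arXiv:2609.28708 (2026).

[4] J. Edmonds. "Submodular Functions, Matroids, and Certain Polyhedra", in *Combinatorial Structures and Their Applications*, Gordon and Breach, New York (1970) pp 69–87.

[5] M. X. Goemans. "Worst-Case Comparison of Valid Inequalities for the TSP", *Mathematical Programming*, Vol. 69 (1995) pp 335–349.

[6] M. Guignard and S. Kim. "Lagrangean Decomposition: A Model Yielding Stronger Lagrangean Bounds", *Mathematical Programming*, Vol. 39 (1987) pp 215–228.

[7] R. Hassin and A. Levin. "An Efficient Polynomial Time Approximation Scheme for the Constrained Minimum Spanning Tree Problem Using Matroid Intersection", *SIAM Journal on Computing*, Vol. 33 (2004) pp 261–268.

[8] R. Ravi and M. X. Goemans. "The Constrained Minimum Spanning Tree Problem", in *Proceedings of SWAT'96*, Lecture Notes in Computer Science, Vol. 1097 (1996) pp 66–75.

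[9] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin (2003).
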